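\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,parskip}

\newcommand{\RR}{\mathbb R}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\scrP}{\mathscr P}
\newcommand{\scrX}{\mathscr X}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\ctg}{\mathbin{\lhd}}
\newcommand{\ep}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{On the power of Bayesian tests\\ and their frequentist validity at the boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With i.i.d.\ data, any Borel hypothesis can be tested against its complement with a prior-averaged error that goes to zero. Kleijn's theory of remote contiguity draws frequentist conclusions from the speed of such convergence, but leaves this speed undetermined. We study it for a class of priors that includes Gaussian process priors for log-densities, log-concave series priors, the usual P\'olya trees and the Dirichlet process. For every Borel hypothesis, $\sqrt n$ times the minimal error converges to $\sqrt{2/\pi}$ times a Fisher--Rao perimeter, which may be infinite and vanishes only for trivial hypotheses. At every sample size the error is at most $6/\sqrt n$ times that perimeter. Moreover, the purely Bayesian statement that the error is of order $n^{-1/2}$ implies a frequentist one about a null-set of the prior: on the boundary of the hypothesis, in surface measure, its posterior probability is asymptotically an exact $p$-value. No smoothness or no-bias condition is needed. The proofs rest on a dimension-free, asymptotically sharp isoperimetric inequality for posteriors in arbitrary exponential families.
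\end{abstract}

\section{Introduction}

A Bayesian test is judged by its error averaged over the prior. Kleijn \cite{Kleijn} makes such tests the starting point of frequentist theorems: a Bayesian limit that holds with error $o(a_n)$ remains true under any data distribution that is \emph{$a_n$-remotely contiguous} to the relevant prior predictive distribution. The reach of this method depends on $a_n$, the \emph{power} of the test. For well-separated hypotheses the power is typically exponential. We ask what it is when a hypothesis is tested against its own complement, and what it tells a frequentist about the points where the two meet.

Both questions are answered by one measure, which lives on the boundary of the hypothesis. Its total mass gives the limit of $\sqrt n$ times the minimal error (theorem~\ref{thm:power}). When that mass is finite, the measure also identifies parameters at which the posterior probability of the hypothesis is asymptotically uniform (theorem~\ref{thm:boundary}). Its predictive distribution is remotely contiguous to that of the prior at rate $n^{-1/2}$, and at no slower rate (theorem~\ref{thm:rc}).

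The rest of this section reviews what is known. Section~\ref{sec:per} defines the priors and the boundary measure. Section~\ref{sec:ineq} gives two opposing inequalities, from which section~\ref{sec:main} derives the main theorems, and section~\ref{sec:concl} concludes. Conventions and cited tools are in appendix~\ref{app:defs}, examples in appendix~\ref{app:ex} and proofs in appendix~\ref{app:proofs}.

\subsection{Testing a hypothesis against its complement}

Let $\Pi$ be a prior on a model $\scrP$. Write $E$ for expectation when $P\sim\Pi$ and $X^n|P\sim P^n$. For a Borel set $V\subset\scrP$, put $U_n=\Pi(V|X^n)$ and $m(u)=\min(u,1-u)$. The smallest error that a test can achieve is
\[
  e_n(V)=\inf_\phi\Bigl(\int_{\scrP\setminus V}P^n\phi\,d\Pi(P)+\int_VP^n(1-\phi)\,d\Pi(P)\Bigr)=E\,m(U_n).
\]
In the terminology of \cite{Kleijn}, a Bayesian test sequence of power $a_n$ exists exactly when $e_n(V)=o(a_n)$. Doob's martingale argument gives the following.

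\begin{theorem}[{\cite[proposition 2.5]{Kleijn}}]
In a Polish model, $e_n(V)\to0$ for every Borel prior and every Borel set $V$.
\end{theorem}

No rate comes with this. The simplest case shows what one may hope for.

\begin{example}\label{ex:normal}
Let the data be $N(\theta,1)$, let $\theta$ have a continuous, positive prior density $f$ and let $V=\{\theta>0\}$. Then $\sqrt n\,e_n(V)\to\sqrt{2/\pi}\,f(0)$. At $\theta=0$ the posterior never decides: $U_n=\Phi(\sqrt n\bar X_n)+o_P(1)$. So the test that chooses $V$ when $U_n>1-\alpha$ has asymptotic level $\alpha$.
\end{example}

Both halves of the example are classical for smooth hypotheses in parametric models. See \cite{JT} for the Bayes risk and \cite{ET,DH} for posterior probabilities of regions. Point null hypotheses lead to other rates \cite{RS,PSZ}.

In non-parametric models there is reason to doubt both halves. Information bounds computed from one-dimensional submodels need not be attainable, even in order of magnitude \cite{BR,RB}. Bernstein--von Mises theorems can fail \cite{Freedman}. Those that hold concern smooth functionals, and rely on conjugacy \cite{Lo} or on conditions that exclude a bias caused by the prior \cite{BK,RR,CR}. Arguments in the style of Doob give $\sqrt n$-consistency of the posterior for prior-almost-all parameters when a uniformly $\sqrt n$-consistent estimator exists \cite{RBGK}. But the level of a test is decided on the boundary of $V$, which is typically a null-set of the prior.

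This leaves the questions of this paper. Which hypotheses can be tested with error of order $n^{-1/2}$? Can any be tested faster? And if the error has that order, must the posterior behave as in example~\ref{ex:normal}?

The closest results for non-smooth sets come from analysis. The Euclidean and Gaussian perimeters of a set can be recovered from short-time heat flow \cite{Ledoux,MPPP}, and sets of finite perimeter in Wiener space look like half-spaces at small scales, in surface measure \cite{AF,AFR}. Theorems~\ref{thm:power} and~\ref{thm:boundary} are statistical counterparts of these facts. In our setting the metric changes from point to point, the data are not Gaussian, and there is in general no formula for the posterior to take the place of the heat kernel.

\section{Priors and perimeters}\label{sec:per}

Fix a finite or infinite sequence of real statistics $T_1,T_2,\ldots$. For $h\in\RR^k$, write $h\cdot T=\sum_{i\le k}h_iT_i$. Let $P^h$ be the probability measure proportional to $e^{h\cdot T}P$, when it exists, and let
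\[
  \|h\|_P^2=\operatorname{Var}_P(h\cdot T)
\]
be the Fisher information in the direction $h$.

\subsection{Log-concave priors}

We consider models that become finite-dimensional exponential families once a nuisance parameter is known.

\begin{definition}\label{def:lc}
The prior $\Pi$ is \emph{log-concave} if for every $k$ there are Borel maps $\eta_k$, from $\scrP$ to a standard Borel space, and $t_k:\scrP\to\RR^k$, with the following properties.
\begin{itemize}
\item[(i)] $\eta_k(P')=\eta_k(P)$ if and only if $P'=P^h$ for some $h\in\RR^k$, and then $t_k(P')=t_k(P)+h$. The image under $t_k$ of each fibre $\{\eta_k=\eta\}$ is an open convex set $\Omega_\eta$.
\item[(ii)] Given $\eta_k=\eta$, the parameter $t_k$ has a strictly positive, log-concave prior density $\pi_\eta$ on $\Omega_\eta$.
\item[(iii)] For every Borel set $V$ and every $n\ge0$, $\Pi(V|X^n,\eta_k)\to\Pi(V|X^n)$ in probability as $k\to\infty$. (If there are finitely many statistics, equality holds for the last $k$.)
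\end{itemize}
\end{definition}

In applications, (iii) is Kolmogorov's zero-one law. Examples~\ref{ex:series} and~\ref{ex:polya} verify the definition for series priors with independent log-concave coefficients, in the Gaussian sequence model and for log-densities; for centred Gaussian priors on continuous log-densities, however rough; and for P\'olya trees with superadditive parameters, among them the Dirichlet process. The model need not be dominated.

\subsection{The boundary of a hypothesis}

Following Stein \cite{Stein}, we measure difficulty through one-dimensional submodels. A \emph{direction} is a non-zero $h\in\bigcup_k\QQ^k$. It partitions the model into \emph{lines} $\ell=\{P^{sh}:s\in\RR\}\cap\scrP$. Given $\ell$, the coordinate $s$ has a continuous, positive prior density $\pi_\ell$ on an open interval. Let $\partial_\ell V$ be the set of points of $\ell$ all of whose neighbourhoods in $\ell$ meet both $V$ and its complement in sets of positive length. Example~\ref{ex:normal} suggests weighting such a point by the prior density divided by the root of the information:
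\[
  \sigma_h(A)=\int\sum_{P\in A\cap\partial_\ell V}\frac{\pi_\ell(P)}{\|h\|_P}\;d\Pi(\ell).
\]

\begin{definition}
The \emph{boundary measure} $\sigma$ of $V$ is the smallest measure that is at least $\sigma_h$ for every direction $h$. That is, $\sigma(A)=\sup\sum_j\sigma_{h_j}(A_j)$, over finite Borel partitions $(A_j)$ of $A$ and directions $h_j$. The \emph{perimeter} of $V$ is $\Per(V)=\sigma(\scrP)\in[0,\infty]$.
\end{definition}

If $\sigma_h$ is finite, the points of $\partial_\ell V$ are isolated on almost every line. We then put $\epsilon_h(P)=1$ if the line enters $V$ at $P$, and $\epsilon_h(P)=-1$ if it leaves $V$ there.

Let $V_\eta\subset\Omega_\eta$ be the section of $V$ in a fibre. If it has locally finite perimeter, write $D1_{V_\eta}=\omega\,|D1_{V_\eta}|$ for its distributional gradient. A star denotes a dual norm on $\RR^k$.

\begin{lemma}\label{lem:normal}
Let $\Pi$ be log-concave and let $V$ be Borel.
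\begin{itemize}
\item[(i)] $\Per(V)$ is the increasing limit in $k$ of
\[
  \int\!\!\int_{\Omega_\eta}\|\omega\|_P^*\,\pi_\eta\,d|D1_{V_\eta}|\;d\Pi(\eta),
\]
where the inner integral is infinite if $V_\eta$ does not have locally finite perimeter.
\item[(ii)] $\Per(V)=0$ if and only if $\Pi(V)\in\{0,1\}$.
\item[(iii)] If $\Per(V)<\infty$, then for $\sigma$-almost-all $P$ there is a function $\nu_P$ in the closure in $L^2(P)$ of the centred statistics $h\cdot T-P(h\cdot T)$, with $P\nu_P^2=1$, such that for every direction $h$,
\begin{equation}\label{eq:normal}
  \epsilon_h(P)\,\|h\|_P\,\sigma_h(dP)=P(\nu_P\,h\cdot T)\,\sigma(dP).
\end{equation}
\end{itemize}
\end{lemma}

We call $\nu_P$ the \emph{inner normal} of $V$. It takes the role of a standardised efficient influence function, although no functional has been differentiated.

\section{Two inequalities}\label{sec:ineq}

\subsection{Isoperimetry for posteriors}

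Let $I=\varphi\circ\Phi^{-1}$ be the Gaussian isoperimetric function. For $0<\tau<1/2$, let $I_\tau$ be equal to $I$ on $\{0,1\}\cup[\tau,1-\tau]$ and linear on $[0,\tau]$ and $[1-\tau,1]$. It is concave, with Lipschitz constant $L_\tau=I(\tau)/\tau$.

In high dimension there are directions in which $h\cdot T$ is so skewed that the likelihood of $n$ observations is far from Gaussian. We give these directions less weight, by means of
\begin{align*}
  |h|_{P,n}&=\sup\bigl\{P(g\,h\cdot T):Pg=0,\ Pg^2\le1,\ |g|\le n^{1/8}\bigr\},\\
  N_P(h)&=\max\bigl(|h|_{P,n},\ \|h\|_P/(6L_\tau)\bigr).
\end{align*}

\begin{theorem}\label{thm:iso}
Let $dP_t=e^{t\cdot T-A(t)}dQ$ be any exponential family with non-singular covariance matrices, indexed by an open convex set $\Omega\subset\RR^k$. Let $n\ge1$ be real, and let $\mu$ be a probability density on $\Omega$ such that $\mu\,e^{nA}$ is positive and log-concave. Then for every $W\subset\Omega$ of locally finite perimeter,
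\begin{align}
  \sqrt n\;m(\mu(W))&\le6\int\|\omega\|_{P_t}^*\,\mu(t)\,d|D1_W|(t),\label{eq:cheeger}\\
  \sqrt n\;I_\tau(\mu(W))&\le\kappa_n\int N_{P_t}^*(\omega)\,\mu(t)\,d|D1_W|(t).\label{eq:gauss}
\end{align}
Here $\kappa_n\in[1,\infty]$ depends only on $n$ and $\tau$, and $\kappa_n\to1$ as $n\to\infty$.
\end{theorem}

For the normal location family, (\ref{eq:gauss}) follows from the inequality of Bakry and Ledoux \cite{BL}, which Bobkov \cite{Bobkov} reproved by the localisation method of \cite{LS,KLS}. We use the same method. An inequality of the form (\ref{eq:cheeger}) is obtained by localisation in \cite{GLLST} for self-concordant $A$, a condition that already fails for the Bernoulli family. Theorem~\ref{thm:iso} places no such condition on the family.

Next we average over the data, as is done for Gaussian observations in stochastic localisation \cite{Eldan}. Write $P_n^\Pi=\int P^n\,d\Pi(P)$ and $P_n^\sigma=\int P^n\,d\sigma(P)$.

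\begin{corollary}\label{cor:upper}
Let $\Pi$ be log-concave and $\Per(V)<\infty$. For every $\tau$ there are $\delta_n(\tau)\to0$ such that, for all $n\ge1$ and all tests $\phi$,
\begin{align}
  \sqrt n\,E\bigl[m(U_n)\,\phi(X^n)\bigr]&\le6\,P_n^\sigma\phi,\label{eq:up1}\\
  \sqrt n\,E\bigl[I_\tau(U_n)\,\phi(X^n)\bigr]&\le P_n^\sigma\phi+\delta_n(\tau).\label{eq:up2}
\end{align}
\end{corollary}

\subsection{A lower bound with a remainder}

Put $c_\psi=\int_\RR\psi(\Phi(z))\,dz$, so that $c_m=\sqrt{2/\pi}$ and $c_I=1$. For a concave Lipschitz function $\psi$ on $[0,1]$, fix a bounded choice of supergradients $\psi'$ and define
\[
  B_\psi(p,u)=\psi(u)+\psi'(u)(p-u)-\psi(p)\ge0.
\]
For a function $g$ on the sample space, write $\Delta_ng=n^{-1/2}\sum_{i\le n}g(X_i)$.

\begin{lemma}\label{lem:lower}
Let $\Pi$ be log-concave and let $V$ be Borel. Then $\liminf_n\sqrt n\,e_n(V)\ge c_m\Per(V)$. If $\Per(V)<\infty$ and $\psi$ is concave and Lipschitz with $\psi(0)=\psi(1)=0$, then
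\begin{equation}\label{eq:low}
  \sqrt n\,E\psi(U_n)\ge c_\psi\Per(V)+\int P^nB_\psi\bigl(\Phi(\Delta_n\nu_P),U_n\bigr)\,d\sigma(P)-o(1).
\end{equation}
\end{lemma}

For $\psi=I_\tau$ with small $\tau$, the leading terms of (\ref{eq:up2}) and (\ref{eq:low}) nearly agree. This forces the remainder in (\ref{eq:low}) to be small, and that remainder is an expectation under distributions on the boundary. The frequentist conclusions below all come from this comparison.

\section{Bayesian power and frequentist validity}\label{sec:main}

Throughout this section, $\Pi$ is log-concave.

\subsection{The power of Bayesian tests}

\begin{theorem}\label{thm:power}
For every Borel set $V$,
\[
  \lim_{n\to\infty}\sqrt n\,e_n(V)=\sqrt{\frac2\pi}\,\Per(V),
  \qquad
  \sup_{n\ge1}\sqrt n\,e_n(V)\le6\Per(V).
\]
If $\Per(V)<\infty$, then $\sqrt n\,E\psi(U_n)\to c_\psi\Per(V)$ for every continuous $\psi$ such that $|\psi|$ is bounded by a multiple of $m$.
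\end{theorem}

So the bound from one-dimensional submodels is attained for every hypothesis. Without log-concavity it can be wrong by a power of $n$ (example~\ref{ex:counter}). By lemma~\ref{lem:normal}(ii), no hypothesis with $0<\Pi(V)<1$ can be tested with error $o(n^{-1/2})$, even along a subsequence. The last assertion implies that $\sqrt n$ times the prior predictive law of $\Phi^{-1}(U_n)$ converges vaguely to $\Per(V)$ times Lebesgue measure.

\subsection{Posterior probabilities on the boundary}

\begin{theorem}\label{thm:boundary}
Let $V$ be Borel with $0<\Pi(V)<1$, and assume that
\[
  \liminf_{n\to\infty}\sqrt n\,e_n(V)<\infty.
\]
Then $\sigma$ is finite and non-zero, and
\begin{equation}\label{eq:bvm}
  \int P^n\Bigl|\,\Pi(V|X^n)-\Phi\Bigl(\frac1{\sqrt n}\sum_{i=1}^n\nu_P(X_i)\Bigr)\Bigr|\;d\sigma(P)\to0.
\end{equation}
In particular, as a function of $P$,
\[
  \sup_{0<\alpha<1}\bigl|P^n\bigl(\Pi(V|X^n)>1-\alpha\bigr)-\alpha\bigr|\to0\quad\text{in $\sigma$-measure.}
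\]
\end{theorem}

The assumption is verified by exhibiting any sequence of tests with prior-averaged error $O(n^{-1/2})$. It is unaffected by changing $V$ on a null-set of the prior. Yet $\sigma$ is carried by such a null-set, because each $\sigma_h$ is carried by a set that meets lines in countably many points. Some boundary points do have to be excluded: at the corner of a quadrant in the bivariate normal location model, $U_n$ converges in law to a product of two independent uniform variables.

\subsection{Remote contiguity of the boundary}

Recall that $Q_n\ctg a_n^{-1}P_n$ means that $P_n\phi_n=o(a_n)$ implies $Q_n\phi_n\to0$, for all tests $\phi_n$ \cite[definition 3.1]{Kleijn}. For the boundary, both the rate and an approximate likelihood ratio can be identified.

\begin{theorem}\label{thm:rc}
If $0<\Per(V)<\infty$, then
\[
  \lim_{\tau\downarrow0}\limsup_{n\to\infty}\,\sup_\phi\,
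  \Bigl|P_n^\sigma\phi-\sqrt n\,P_n^\Pi\bigl[I_\tau(U_n)\phi\bigr]\Bigr|=0.
\]
For $a_n\downarrow0$, one has $P_n^\sigma/\Per(V)\ctg a_n^{-1}P_n^\Pi$ if and only if $\sqrt n\,a_n$ is bounded. A Bayesian test sequence of power $a_n$ for $V$ versus its complement exists if and only if $\sqrt n\,a_n\to\infty$.
\end{theorem}

Thus remote contiguity of the boundary ends at the rate where Bayesian testability begins. For the same reason, the sufficient conditions in \cite{Kleijn} for consistent Bayes factors cannot be met by complementary hypotheses under these priors (example~\ref{ex:bf}).

\subsection{Confidence bounds from credible bounds}

For a Borel functional $\chi:\scrP\to\RR$, let $R_n(\chi)=\inf_{\hat\chi}E|\hat\chi(X^n)-\chi(P)|$ be the Bayes risk, and let $\mathrm{TV}(\chi)=\int_\RR\Per(\{\chi>y\})\,dy$.

\begin{corollary}\label{cor:fun}
One has $\sqrt n\,R_n(\chi)\le6\,\mathrm{TV}(\chi)$ for all $n\ge1$, and $\sqrt n\,R_n(\chi)\to\sqrt{2/\pi}\,\mathrm{TV}(\chi)$.

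Suppose that this limit is finite, that $\chi$ is continuously differentiable along lines, and that at $\Pi$-almost-every $P$ some directional derivative $\partial_h\chi(P)$ is non-zero. Let $d_n(P)$ be the Kolmogorov distance between the uniform distribution and the law under $P^n$ of $\Pi(\chi>\chi(P)|X^n)$. Then $d_n\to0$ in $\Pi$-probability.
\end{corollary}

Correct coverage of credible intervals on average over the prior is automatic. The corollary says more: for intervals between posterior quantiles, over- and undercoverage each vanish, outside sets of small prior mass. Example~\ref{ex:quad} applies this at arbitrarily low smoothness.

\section{Conclusions}\label{sec:concl}

\begin{itemize}
\item[] \emph{Bayesian power is a perimeter}\\
Under a log-concave prior, a non-trivial hypothesis can be tested with error of order $n^{-1/2}$ if its perimeter is finite, only more slowly if it is infinite, and never faster.
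\end{itemize}
The constants are the same for Gaussian priors and for the Dirichlet process. The slower rates that occur for infinite perimeter are not determined here.

\begin{itemize}
\item[] \emph{Bayesian power implies frequentist calibration}\\
An error of order $n^{-1/2}$ produces a boundary measure, a normal direction and remote contiguity. It also makes the posterior probability of the hypothesis asymptotically uniform on the boundary.
\end{itemize}
The convergence in theorem~\ref{thm:boundary} is in $\sigma$-measure, so it does not certify a prescribed boundary point. Whether it holds $\sigma$-almost-everywhere in infinite dimension is left open.

\appendix

\section{Definitions and conventions}\label{app:defs}

The sample space $\scrX$ is Polish, and $\scrP$ is a Borel set of probability measures on $\scrX$ with the weak topology. Finite Borel measures on $\scrP$ are therefore inner regular with respect to compact sets. We write $Pg=\int g\,dP$. A test is a measurable map into $[0,1]$. The standard normal density and distribution function are $\varphi$ and $\Phi$. The notations $d\Pi(\eta)$ and $d\Pi(\ell)$ refer to the prior laws of the fibre and of the line. Sums over sections of Borel sets, as in the definition of $\sigma_h$, are universally measurable and are integrated with completed measures. Numbered statements of \cite{Kleijn} refer to the arXiv version of November 2017.

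A Borel subset $W$ of an open set $\Omega\subset\RR^k$ has \emph{locally finite perimeter} if its distributional gradient $D1_W$ is a Radon measure on $\Omega$. Besides the coarea formula, we use two results from geometry.

\begin{theorem}[Slicing; {\cite[section 3.11]{AFP}}]\label{thm:slice}
The set $W$ has locally finite perimeter if and only if, for every box with compact closure in $\Omega$ and every coordinate direction, the number of points of $\partial_\ell W$ in the box is integrable over the lines $\ell$ in that direction. In that case, for every $h\neq0$,
\[
  h\cdot D1_W=\int D1_{W\cap\ell}\;d\ell,\qquad |h\cdot D1_W|=\int|D1_{W\cap\ell}|\;d\ell.
\]
Here lines are parametrised by $s\mapsto t+sh$, and $ds\,d\ell$ is Lebesgue measure.
\end{theorem}

\begin{theorem}[Localisation; \cite{LS}, {\cite[section 2]{KLS}}]\label{thm:loc}
Let $f_1,f_2$ be continuous functions on a convex body $K\subset\RR^k$, with $\int_Kf_1=0$ and $\int_Kf_2>0$. Then there are points $a,a+h\in K$ and an affine function $l\ge0$ on $[0,1]$ such that
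\[
  \int_0^1f_1(a+sh)\,l(s)^{k-1}ds=0,\qquad\int_0^1f_2(a+sh)\,l(s)^{k-1}ds>0.
\]
\end{theorem}

\section{Applications and examples}\label{app:ex}

\subsection{Examples of log-concave priors}

A minimal finite-dimensional exponential family, with a log-concave prior density for its natural parameter, satisfies definition~\ref{def:lc}. Here are the non-parametric cases.

\begin{example}[Series priors]\label{ex:series}
Let $\theta_1,\theta_2,\ldots$ be independent with log-concave densities, each restricted to the interior of its support. Consider either of two models.

(a) The Gaussian sequence model: $P_\theta=\bigotimes_iN(\theta_i,1)$ and $T_i(x)=x_i$, where $\theta\in\ell^2$ almost surely. A sample of size $n$ amounts to white noise of level $n^{-1/2}$.

(b) Density estimation: $\scrX$ is compact, $\lambda$ is a probability measure of full support, and $dP_\theta\propto e^w\,d\lambda$ with $w=\sum_i\theta_iT_i$. The $T_i$ are continuous, the series converges uniformly almost surely, and only the zero series converges uniformly to a constant.

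In both cases restrict $\theta$ to the set where the stated convergence holds. Then $\theta\mapsto P_\theta$ is a Borel injection, and $t_k=(\theta_i)_{i\le k}$, $\eta_k=(\theta_i)_{i>k}$ satisfy (i) and (ii). The posterior is absolutely continuous with respect to the prior, so the tail $\sigma$-algebra is trivial under it. Reverse martingale convergence gives (iii).

Every centred Gaussian random element of $C(\scrX)$ that is not almost surely constant is, modulo constants, of the form (b). To see this, use its series expansion \cite[section 3.5]{Bogachev} with orthonormal coefficients that are continuous linear functionals.
\end{example}

\begin{example}[P\'olya trees and the Dirichlet process]\label{ex:polya}
Let $\scrX=\{0,1\}^{\mathbb N}$, with cylinders $C_v$ indexed by finite words, and let $\scrP$ consist of all distributions of full support. Let the variables $Y_v=P(C_{v0})/P(C_v)$ be independent $\mathrm{Beta}(a_{v0},a_{v1})$. Assume that
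\[
  a_{v0}+a_{v1}\ge a_v\quad\text{for all }v,\qquad a_\varnothing:=0.
\]
This covers parameters that depend only on the depth and do not decrease with it. It also covers the Dirichlet process with a base measure $\alpha$ of full support, for which $a_v=\alpha(C_v)$ when $v\ne\varnothing$.

List the words by increasing length as $v_1,v_2,\ldots$, and put $T_i=1_{C_{v_i0}}$ and $\eta_k=(Y_{v_i})_{i>k}$. The first $k$ splits divide $\scrX$ into $k+1$ cells $C_u$, and $\eta_k$ fixes the conditional distributions within them. On a fibre, the cell probabilities are proportional to $e^{w_u}$, where $w_u$ is the value of $t\cdot T$ on $C_u$ and $t\in\RR^k$. This gives (i).

The logit of $Y_{v_i}$ is $t_i$ plus a function of $t_{i+1},\ldots,t_k$, so the change from logits to $t$ has Jacobian one. Hence, up to a constant,
\[
  \log\pi_\eta(t)=\sum_ua_uw_u-\sum_{i\le k}\bigl(a_{v_i0}+a_{v_i1}-a_{v_i}\bigr)\log\sum_{C_u\subset C_{v_i}}e^{w_u},
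\]
which is concave. The $Y_v$ remain independent under the posterior, which gives (iii).

For the Dirichlet process with total mass $M=\alpha(\scrX)$, only the root contributes to the second sum, so $\pi_\eta e^{MA}$ is log-linear. If $M\ge1$, apply (\ref{eq:cheeger}) to $\pi_\eta$ with $n=M$, average over $\eta$ and let $k\to\infty$. With theorem~\ref{thm:power}, this shows that for every Borel set $V$,
\[
  \lim_{n\to\infty}\sqrt n\,e_n(V)\ge\frac16\sqrt{\frac{2M}\pi}\;m(\Pi(V)).
\]
\end{example}

\subsection{Rough priors and counterexamples}

\begin{example}[A quadratic functional]\label{ex:quad}
Take any Gaussian prior as in example~\ref{ex:series}(b), and let $\chi(P)=\int p^2d\lambda$, where $p=dP/d\lambda$. Then
\[
  \partial_h\chi(P)=2\operatorname{Cov}_P(p,h\cdot T),\qquad|\partial_h\chi(P)|\le2e^{2\|w\|_\infty}\|h\|_P.
\]
Lemma~\ref{lem:normal}(i), the coarea formula in the fibres and Fernique's theorem give $\mathrm{TV}(\chi)\le2Ee^{2\|w\|_\infty}<\infty$. If all directional derivatives vanish, then $\operatorname{Cov}_P(p,w)=0$. This forces $w$ to be constant, an event of probability zero. So corollary~\ref{cor:fun} applies as soon as the paths are continuous. By comparison, on H\"older balls over $[0,1]$ of smoothness below $1/4$, no estimator of $\chi$ is uniformly $\sqrt n$-consistent \cite{BR}.
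\end{example}

\begin{example}[Log-concavity cannot be omitted]\label{ex:counter}
In the Gaussian sequence model, let the $\theta_i$ be independent, with symmetric densities $f_i$ that are continuous and positive on $(-8^{-i},8^{-i})$ and zero elsewhere. Choose them so that $\sum_if_i(0)<\infty$. All of definition~\ref{def:lc} holds except log-concavity of $\pi_\eta$, and the perimeter is still defined.

Let $J$ be the first index with $\theta_J>0$, and let $V=\{\theta_{J+1}>0\}$. Boundary points lie on coordinate hyperplanes, so $\sigma_h\le\sum_if_i(0)\,\Pi(\,\cdot\,|\theta_i=0)$ for every $h$, and $\Per(V)<\infty$. The event $\{J=j\}$ has probability $2^{-j}$. On it, if $8^{j+1}\ge\sqrt n$, any test mistakes the sign of $\theta_{j+1}$ with probability at least $\Phi(-1)$. Hence $e_n(V)\ge cn^{-1/6}$ for some $c>0$.
\end{example}

\begin{example}[Bayes factors]\label{ex:bf}
Let $\Pi$ be log-concave and $0<\Pi(V)<1$. For $V$ versus its complement, the conditions of \cite[theorem 4.8]{Kleijn} imply that $e_n(V)=o(a_n)$ and that $P^n\ctg a_n^{-1}P_n^\Pi$ for every $P\in\scrP$. These two statements are incompatible.

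By theorem~\ref{thm:power}, the first gives $\sqrt n\,a_n\to\infty$, so we can choose $r_n$ with $\sqrt n\,r_n\to\infty$ and $r_n=o(a_n)$. Let $g=\arctan T_1$. The map $Q\mapsto Qg$ has a positive derivative along lines in the first coordinate direction, so its prior law has a density. Choose $P$ such that the Hardy--Littlewood maximal function of this density is finite at $Pg$. Then $\Pi(Q:|Qg-Pg|\le r)\le Cr$ for all $r>0$.

Let $\phi_n$ be the indicator of $|n^{-1}\sum_ig(X_i)-Pg|\le r_n$. Chebyshev's inequality gives $P^n\phi_n\to1$ and $Q^n\phi_n\le\min(1,C'r_n^2/|Qg-Pg|^2)$. Therefore $P_n^\Pi\phi_n=O(r_n)=o(a_n)$, and remote contiguity fails at $P$.
\end{example}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of lemma~\ref{lem:normal}]
Fix $k$. The lines in a direction $h\in\QQ^k$ are the parallel chords of the sets $\Omega_\eta$, and $\pi_\ell$ is the normalised restriction of $\pi_\eta$. Both $\pi_\eta$ and $\|h\|_P$ are continuous and positive on a fibre. So if $V_\eta$ fails to have locally finite perimeter for a non-null set of $\eta$, theorem~\ref{thm:slice} shows that $\sigma_h$ is infinite for a coordinate direction $h\in\QQ^k$.

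Otherwise, define the measure $\Gamma_k(dP)=\pi_\eta(t)\,|D1_{V_\eta}|(dt)\,\Pi(d\eta)$ on $\scrP$, and write $\omega_k$ for $\omega$. Theorem~\ref{thm:slice} gives
\begin{equation}\label{eq:slice}
  \epsilon_h\,\|h\|_P\,\sigma_h=(h\cdot\omega_k)\,\Gamma_k,\qquad h\in\QQ^k\setminus\{0\}.
\end{equation}
The least upper bound of these $\sigma_h$ is therefore $\|\omega_k\|_P^*\,\Gamma_k$. In both cases, the integral in (i) is the total mass of the least upper bound over directions in $\QQ^k$. These least upper bounds increase to $\sigma$, which proves (i).

If $\Per(V)=0$, almost every $1_{V_\eta}$ is almost everywhere constant. So $\Pi(V|\eta_k)\in\{0,1\}$ for all $k$, and definition~\ref{def:lc}(iii) with $n=0$ gives $\Pi(V)\in\{0,1\}$. Conversely, if $\Pi(V)\in\{0,1\}$, then $\partial_\ell V$ is empty for almost every line. This proves (ii).

If $\sigma$ is finite, put $\Lambda_P(h)=\epsilon_h(P)\|h\|_P\,(d\sigma_h/d\sigma)(P)$. By (\ref{eq:slice}), $\Lambda_P$ is linear over $\QQ$ for $\sigma$-almost-all $P$. By minimality of $\sigma$,
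\[
  \sup_h\frac{|\Lambda_P(h)|}{\|h\|_P}=\sup_h\frac{d\sigma_h}{d\sigma}(P)=1\quad\text{for $\sigma$-almost-all }P.
\]
Let $\nu_P$ be the Riesz representer of $\Lambda_P$. Its projections onto the first $k$ centred statistics are jointly measurable in $(P,x)$ and converge in $L^2(\sigma(dP)P(dx))$. So $\nu_P(x)$ can be chosen jointly measurable.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:iso}]
\emph{Step 1: half-lines in a segment.} Let $a,a+h\in\Omega$ with $h\ne0$. Let $\gamma$ be a probability density on $(0,1)$ proportional to $\mu(a+sh)\,l(s)^{k-1}$, with $l\ge0$ affine, and let $F$ be its distribution function. Fix $s_0\in(0,1)$, and write $P=P_{a+s_0h}$ and $F_0=F(s_0)$. We show that
\begin{equation}\label{eq:needle}
  6\,\gamma(s_0)\ge\sqrt n\,\|h\|_P\,m(F_0),\qquad
  \kappa_n\,\gamma(s_0)\ge\sqrt n\,N_P(h)\,I_\tau(F_0).
\end{equation}

Let $Y=h\cdot T-P(h\cdot T)$ and $H(s)=n\log Pe^{sY}\ge0$. The function $\log\gamma(s)+nA(a+sh)$ is concave, so it has a supporting line at $s_0$. Hence for some $\beta\in\RR$,
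\begin{equation}\label{eq:tangent}
  \gamma(s_0+s)\le\gamma(s_0)\,e^{-\beta s-H(s)},\qquad s\in\RR.
\end{equation}
For $g\in L^2(P)$ with $Pg=0$ and $g\ge-1$, Jensen's inequality under $(1+g)P$ gives
\begin{equation}\label{eq:gibbs}
  H(s)\ge ns\,P(gY)-nP\bigl[(1+g)\log(1+g)\bigr].
\end{equation}

For the first inequality in (\ref{eq:needle}), put $v=\sqrt n\|h\|_P$. After reversing the segment if necessary, $p=PY_+^2/PY^2\ge1/2$. Take $g=(Y_+-PY_+)/v$, which is at least $-1$ because $n\ge1$. Since $(1+g)\log(1+g)\le g+g^2$, inequality (\ref{eq:gibbs}) gives $H(s)\ge p(vs-1)$. Together with $H\ge0$, this yields $H(s)\ge(vs-1)/2$ for all $s$.

If $\beta\le-v/6$, integrate (\ref{eq:tangent}) over $s<0$, using $H\ge0$, to get $F_0\le6\gamma(s_0)/v$. Otherwise, integrate over $s>0$ to get
\[
  1-F_0\le\frac{\gamma(s_0)}v\int_0^\infty e^{x/6-(x-1)/2}\,dx=\frac{3\sqrt e\,\gamma(s_0)}v\le\frac{6\gamma(s_0)}v.
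\]
This proves the first inequality.

For the second, let $g$ be admissible in the definition of $|h|_{P,n}$, and suppose that $v=\sqrt n\,P(gY)$ is positive. Apply (\ref{eq:gibbs}) to $rg/\sqrt n$ with $|r|\le n^{1/8}$, and use $(1+x)\log(1+x)\le x+\frac12x^2(1+|x|)$ for $|x|\le1$. This gives $H(s)\ge q_n(vs)$, where
\[
  q_n(x)=\sup_{|r|\le n^{1/8}}\Bigl(rx-\tfrac12(1+n^{-1/4})r^2\Bigr)\uparrow\tfrac12x^2\qquad(n\to\infty).
\]
The functions $M_n(z)=\int_0^\infty e^{zx-q_n(x)}dx$ are increasing in $z$. On any compact set they are finite and continuous for large $n$, and they decrease to $\Phi(z)/\varphi(z)$. By Dini's theorem,
\[
  \kappa_n:=\sup\bigl\{M_n(z)\varphi(z)/\Phi(z):\tau\le\Phi(z)\le1-\tau\bigr\}\downarrow1.
\]
Integrating (\ref{eq:tangent}) over the two half-lines gives
\[
  vF_0\le\gamma(s_0)M_n(\beta/v),\qquad v(1-F_0)\le\gamma(s_0)M_n(-\beta/v).
\]
Let $u=\Phi(z)$ be the point of $[\tau,1-\tau]$ nearest to $F_0$. Use the first bound if $\beta/v\le z$ and the second if not. In either case,
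\[
  \kappa_n\gamma(s_0)\ge v\,I(u)\min\Bigl(\frac{F_0}u,\frac{1-F_0}{1-u}\Bigr)=v\,I_\tau(F_0).
\]
The supremum over $g$ gives the second inequality in (\ref{eq:needle}) with $|h|_{P,n}$ in place of $N_P(h)$. The other term in $N_P(h)$ is covered by the first inequality, because $I_\tau\le L_\tau m$.

\emph{Step 2: localisation.} Let $(\psi,\mathcal N_t)$ be either $(m,\sqrt n\|\cdot\|_{P_t}/6)$ or, when $\kappa_n<\infty$, $(I_\tau,\sqrt nN_{P_t}/\kappa_n)$. Let $L$ be the Lipschitz constant of $\psi$. Step~1 says that
\[
  \gamma(s)\ge\mathcal N_{a+sh}(h)\,\psi(F(s)),\qquad0<s<1.
\]
The norms $\mathcal N_t$, and hence their duals, are continuous in $t$. For $|\cdot|_{P_t,n}$ this holds because $\int(1+|T|)\,d|P_t-P_{t'}|\to0$ as $t'\to t$. Indeed, a function $g$ that is admissible at one of the two points becomes admissible at the other after recentring and division by $1+o(1)$, uniformly in $g$.

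Let $K\subset\Omega$ be a convex body, let $\mu_K$ be $\mu$ conditioned on $K$, and let $f$ be smooth near $K$ with values in $[0,1]$. With $u=\int f\,d\mu_K$, we claim that
\begin{equation}\label{eq:func}
  \psi(u)\le\int\bigl(\mathcal N_t^*(\nabla f)+2Lf(1-f)\bigr)\,d\mu_K.
\end{equation}
Suppose not, and apply theorem~\ref{thm:loc} to
\[
  f_1=(f-u)\mu,\qquad f_2=\bigl(\psi(u)-\mathcal N_t^*(\nabla f)-2Lf(1-f)\bigr)\mu.
\]
If $h=0$, we obtain $\psi(u)>2Lu(1-u)\ge L\,m(u)$, which is false. So there is a density $\gamma$ as in step~1 under which $f$ has mean $u$ and (\ref{eq:func}) fails.

Regard $f$ as a function of $s$. The function $\psi$ is concave, symmetric about $1/2$ and zero at $0$, so its $1$-periodic extension is even and subadditive. For almost every level $r$ the set $\{f=r\}$ is finite, and $\gamma(f>r)$ equals a sum $\sum_{f(s)=r}\pm F(s)$ modulo $1$. Consequently,
\[
  \int\mathcal N_t^*(\nabla f)\,d\gamma\ge\int_0^1|f'(s)|\,\psi(F(s))\,ds
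  =\int_0^1\sum_{f(s)=r}\psi(F(s))\,dr\ge\int_0^1\psi(\gamma(f>r))\,dr.
\]
Since $\int_0^1|1\{f>r\}-f|\,dr=2f(1-f)$, the last integral is at least $\psi(u)-2L\int f(1-f)\,d\gamma$. So (\ref{eq:func}) holds for $\gamma$, a contradiction.

\emph{Step 3: approximation.} Apply (\ref{eq:func}) to mollifications $f_\delta$ of $1_W$. They converge to $1_W$ in $L^1(K)$, and $\nabla f_\delta$ is the mollification of $D1_W$. By sublinearity and continuity of $\mathcal N_t^*$,
\[
  \limsup_{\delta\downarrow0}\int_K\mathcal N_t^*(\nabla f_\delta)\,\mu\,dt\le\int_\Omega\mathcal N_t^*(\omega)\,\mu\,d|D1_W|.
\]
So the right-hand side is at least $\mu(K)\,\psi(\mu_K(W))$. Let $K$ increase to $\Omega$.
\end{proof}

\begin{proof}[Proof of corollary~\ref{cor:upper}]
Given $\eta_k=\eta$ and $X^n=x$, the posterior density $\mu_{\eta,x}$ of $t_k$ is proportional to $\exp(t\cdot\sum_iT(x_i)-nA_\eta(t))\,\pi_\eta(t)$, where $A_\eta$ is the log-normaliser of the fibre. So theorem~\ref{thm:iso} applies to it. Bayes's rule within the fibre reads
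\[
  \mu_{\eta,x}(t)\,P_n^{\Pi|\eta}(dx)=\pi_\eta(t)\,P_{\eta,t}^n(dx).
\]
Multiply (\ref{eq:cheeger}) by $\phi(x)$ and integrate over $x$ and $\eta$. This gives
\[
  \sqrt n\,E\bigl[m(\Pi(V|X^n,\eta_k))\,\phi\bigr]\le6\int P^n\phi\;\|\omega_k\|_P^*\,d\Gamma_k(P)\le6P_n^\sigma\phi.
\]
Letting $k\to\infty$ proves (\ref{eq:up1}), by definition~\ref{def:lc}(iii).

For (\ref{eq:up2}), let $g$ be the function $\nu_P1\{|\nu_P|\le n^{1/8}/2\}$ minus its mean. It is admissible for $|\cdot|_{P,n}$, and
\[
  \|\nu_P-g\|_{L^2(P)}\le r_n(P):=\bigl\|\nu_P1\{|\nu_P|>n^{1/8}/2\}\bigr\|_{L^2(P)}.
\]
Therefore, for all $h\in\RR^k$,
\[
  P(\nu_P\,h\cdot T)\le|h|_{P,n}+r_n(P)\|h\|_P\le\bigl(1+6L_\tau r_n(P)\bigr)N_P(h).
\]
By (\ref{eq:normal}) and (\ref{eq:slice}), this means that $N_P^*(\omega_k)\,\Gamma_k\le(1+6L_\tau r_n)\,\sigma$. The same integration as before, now applied to (\ref{eq:gauss}), gives (\ref{eq:up2}) with
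\[
  \delta_n(\tau)=\int\bigl(\kappa_n(1+6L_\tau r_n)-1\bigr)\,d\sigma.
\]
This tends to zero, because $r_n\le1$ and $r_n\to0$ pointwise.
\end{proof}

\begin{proof}[Proof of lemma~\ref{lem:lower}]
\emph{Step 1: some $\sigma_h$ is infinite.} Let $\phi_n$ be optimal tests. On a line $\ell=(P_s)$ in direction $h$, put
\[
  f_n(s)=P_s^n\phi_n,\qquad e_{n,\ell}=\int|f_n-1_V|\,\pi_\ell\,ds.
\]
The Cauchy--Schwarz inequality gives $|f_n'(s)|\le\frac12\sqrt n\|h\|_{P_s}$.

Suppose that $\liminf\sqrt n\,e_{n,\ell}$ is finite, and pass to a subsequence that attains it. Then $f_n\to1_V$ in measure. By the intermediate value theorem, for every $s_0\in\partial_\ell V$ there are $s_n\to s_0$ with $f_n(s_n)=1/2$. Since $|f_n-1_V|\ge m(f_n)$, the interval of radius $1/(\sqrt n\|h\|_{P_{s_0}})$ around $s_n$ contributes at least
\[
  (1-o(1))\,\frac{\pi_\ell(s_0)}{2\sqrt n\,\|h\|_{P_{s_0}}}
\]
to $e_{n,\ell}$. For finitely many distinct $s_0$ these intervals are eventually disjoint. Sum over $s_0$ and apply Fatou's lemma over $\ell$ to obtain $\liminf\sqrt n\,e_n(V)\ge\frac12\sigma_h(\scrP)=\infty$.

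\emph{Step 2: disjoint segments.} From now on all $\sigma_h$ are finite. Take finitely many directions $h_j$ and disjoint compact sets $K_j\subset\scrP$, with disjoint open neighbourhoods $O_j$. Put $\sigma'=\sum_j1_{K_j}\sigma_{h_j}$. For a point $Q\in K_j$ that is an isolated boundary point on its line $\ell$ in direction $h_j$, define
\[
  \xi_Q=\epsilon_{h_j}(Q)\,\frac{h_j\cdot T-Q(h_j\cdot T)}{\|h_j\|_Q},\qquad
  dQ_s\propto e^{s\xi_Q}dQ,\qquad\rho_Q(s)=\frac{\pi_\ell(Q_s)}{\pi_\ell(Q)}.
\]
Let $2r(Q)\in(0,1]$ be the largest radius for which $\{Q_s:|s|<2r(Q)\}$ lies in $O_j\cap\ell$ and contains no other point of $\partial_\ell V$. The segments $\{Q_s:|s|<r(Q)\}$ are pairwise disjoint, and on each of them $1_V(Q_s)=1\{s>0\}$ for almost every $s$. By the definition of $\sigma_h$, every measurable $G\ge0$ satisfies
\begin{equation}\label{eq:tube}
  \int G\,d\Pi\ge\int\!\!\int_{|s|<r(Q)}G(Q_s)\,\rho_Q(s)\,ds\;d\sigma'(Q).
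\end{equation}

\emph{Step 3: the bound on a segment.} For $y\in\{0,1\}$, put $S(u,y)=\psi(u)+\psi'(u)(y-u)$. This function is bounded and non-negative. Also $E\psi(U_n)=E\,S(U_n,1_V(P))$, because $U_n=E[1_V(P)|X^n]$. By (\ref{eq:tube}), $\sqrt n\,E\psi(U_n)\ge\int J_n\,d\sigma'$, where
\[
  J_n(Q)=\int_{|z|<\sqrt n\,r(Q)}Q^n_{z/\sqrt n}\,S(U_n,1\{z>0\})\;\rho_Q(z/\sqrt n)\,dz.
\]
Fix $Q$ and write $\Delta=\Delta_n\xi_Q$. Then
\[
  \rho_Q(z/\sqrt n)\,\frac{dQ^n_{z/\sqrt n}}{dQ^n}=(1+o(1))\,\frac{\varphi(z-\Delta)}{\varphi(\Delta)},
\]
where the $o(1)$ is non-random and uniform for bounded $z$. Moreover,
\[
  \int_\RR\varphi(z-\Delta)\,S(U_n,1\{z>0\})\,dz=\psi(\Phi(\Delta))+B_\psi(\Phi(\Delta),U_n).
\]
Restrict $J_n(Q)$ to the event $|\Delta|\le R$ and to $|z|\le R'$. Letting $n\to\infty$ and then $R'\to\infty$ shows that, for each fixed $R$,
\[
  J_n(Q)\ge Q^n\Bigl[1\{|\Delta|\le R\}\,\frac{\psi(\Phi(\Delta))+B_\psi(\Phi(\Delta),U_n)}{\varphi(\Delta)}\Bigr]-o(1).
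\]
By the central limit theorem, the term with $\psi$ converges to $\int_{-R}^R\psi(\Phi(z))\,dz$. Since $\varphi\le1$ and $B_\psi$ is bounded, the other term is at least $Q^nB_\psi(\Phi(\Delta),U_n)-C/R^2$. As $R$ is arbitrary,
\[
  \bigl(c_\psi+Q^nB_\psi(\Phi(\Delta),U_n)-J_n(Q)\bigr)_+\to0.
\]
This expression is bounded uniformly in $Q$ and $n$, so dominated convergence gives
\begin{equation}\label{eq:lowprime}
  \sqrt n\,E\psi(U_n)\ge c_\psi\,\sigma'(\scrP)+\int Q^nB_\psi\bigl(\Phi(\Delta_n\xi_Q),U_n\bigr)\,d\sigma'(Q)-o(1).
\end{equation}

\emph{Step 4: choice of directions.} By inner regularity, the supremum of $\sigma'(\scrP)$ over all choices in step~2 is $\Per(V)$, finite or not. Taking $\psi=m$ in (\ref{eq:lowprime}) proves the first assertion.

Now let $\Per(V)<\infty$ and $\ep>0$. Since $\sup_hd\sigma_h/d\sigma=1$, we can choose the $h_j$ and $K_j$ so that $d\sigma_{h_j}/d\sigma\ge1-\ep$ on $K_j$ and $\sigma(\scrP\setminus\bigcup_jK_j)\le\ep$. Then $\sigma-\sigma'$ is a positive measure of mass at most $\ep(1+\Per(V))$. By (\ref{eq:normal}), $Q(\nu_Q\xi_Q)\ge1-\ep$ for $\sigma'$-almost-all $Q$, so that $Q^n(\Delta_n\xi_Q-\Delta_n\nu_Q)^2\le2\ep$. The function $B_\psi$ is bounded and Lipschitz in its first argument. Hence replacing $(\sigma',\xi_Q)$ by $(\sigma,\nu_Q)$ in (\ref{eq:lowprime}) costs $O(\sqrt\ep)$, uniformly in $n$. This proves (\ref{eq:low}).
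\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:boundary}]
Lemmas~\ref{lem:normal}(ii) and~\ref{lem:lower} show that $0<\Per(V)<\infty$. Write $u^\tau$ for the point of $[\tau,1-\tau]$ nearest to $u$. The function $I_\tau$ is concave, and $I_\tau''=-1/I\le-2$ on $(\tau,1-\tau)$. Therefore $B_{I_\tau}(p,u)\ge(p^\tau-u^\tau)^2$.

Combine (\ref{eq:low}) for $\psi=I_\tau$ with (\ref{eq:up2}) for $\phi=1$:
\[
  \limsup_{n\to\infty}\int P^n\bigl(\Phi(\Delta_n\nu_P)^\tau-U_n^\tau\bigr)^2\,d\sigma(P)\le(1-c_{I_\tau})\Per(V).
\]
As $\tau\downarrow0$, $c_{I_\tau}$ increases to $c_I=1$. Since $|p-u|\le|p^\tau-u^\tau|+2\tau$, assertion (\ref{eq:bvm}) follows. For $\sigma$-almost-every $P$, the central limit theorem shows that $\Phi(\Delta_n\nu_P)$ is asymptotically uniform under $P^n$. This gives the last assertion.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:power}]
If $\Per(V)=\infty$, the result follows from lemma~\ref{lem:lower}. If $\Per(V)=0$, it follows from lemma~\ref{lem:normal}(ii). In the remaining case, (\ref{eq:up1}) with $\phi=1$ gives $\sqrt n\,e_n(V)\le6\Per(V)$. So theorem~\ref{thm:boundary} applies, and $U_n$ is asymptotically uniform under $P_n^\sigma/\Per(V)$.

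Let $\psi$ be continuous with $0\le\psi\le Cm$. By concavity, $I_\tau\ge\sqrt{2/\pi}\,m$. Thus $\psi/I_\tau$, set to zero at the endpoints, is continuous on $(0,1)$ and bounded uniformly in $\tau$. Apply (\ref{eq:up2}) with $\phi$ a multiple of $(\psi/I_\tau)(U_n)$:
\[
  \limsup_{n\to\infty}\sqrt n\,E\psi(U_n)\le\Per(V)\int_0^1\frac{\psi(u)}{I_\tau(u)}\,du.
\]
As $\tau\downarrow0$, the integral tends to $\int_0^1(\psi/I)\,du=c_\psi$. For $\psi=m$, this upper bound and lemma~\ref{lem:lower} give the limit of $\sqrt n\,e_n(V)$. For general $\psi$ with $|\psi|\le Cm$, apply the upper bound to $Cm+\psi$ and to $Cm-\psi$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:rc}]
Apply (\ref{eq:up2}) to $\phi$ and to $1-\phi$:
\[
  -\delta_n(\tau)\le P_n^\sigma\phi-\sqrt n\,P_n^\Pi[I_\tau(U_n)\phi]\le\Per(V)-\sqrt n\,EI_\tau(U_n)+\delta_n(\tau).
\]
By theorem~\ref{thm:power}, the right-hand side tends to $(1-c_{I_\tau})\Per(V)$. This proves the first assertion. Since $I_\tau\le1$, it follows that $\sqrt n\,P_n^\Pi\phi_n\to0$ implies $P_n^\sigma\phi_n\to0$. So remote contiguity holds when $\sqrt n\,a_n$ is bounded.

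Conversely, suppose that $b_n=(\sqrt n\,a_n)^{-1/2}\to0$ along a subsequence. Put $\phi_n=1\{m(U_n)\ge b_n\}$ on that subsequence and $\phi_n=0$ elsewhere. Along the subsequence, $P_n^\Pi\phi_n\le e_n(V)/b_n=O(a_nb_n)=o(a_n)$, whereas $P_n^\sigma\phi_n\to\Per(V)$ by theorem~\ref{thm:boundary}. The assertion about tests is immediate from theorem~\ref{thm:power}.
\end{proof}

\begin{proof}[Proof of corollary~\ref{cor:fun}]
We have $|\hat\chi-\chi|=\int|1\{\hat\chi>y\}-1\{\chi>y\}|\,dy$, and a posterior median gives an optimal test at every level $y$ simultaneously. Hence $R_n(\chi)=\int e_n(\{\chi>y\})\,dy$. The first two assertions follow from theorem~\ref{thm:power}, by dominated convergence if $\mathrm{TV}(\chi)$ is finite and by Fatou's lemma if it is not.

For the last assertion, fix a direction $h$. Let $\sigma_{h,y}$ be the measure $\sigma_h$ for the set $\{\chi>y\}$, restricted to the points where $\chi=y$ and $\partial_h\chi\ne0$. All such points are boundary points on their lines. A change of variables on each line gives
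\[
  \int\sigma_{h,y}\,dy=G\,\Pi,\qquad G(P)=|\partial_h\chi(P)|/\|h\|_P.
\]
This measure has mass at most $\mathrm{TV}(\chi)<\infty$. For almost every $y$ the perimeter of $\{\chi>y\}$ is finite, and then $\int d_n\,d\sigma_{h,y}\to0$ by theorem~\ref{thm:boundary} (trivially so if the perimeter is zero). Dominated convergence in $y$ gives $\int d_nG\,d\Pi\to0$. So $d_n\to0$ in $\Pi$-probability on $\{\partial_h\chi\ne0\}$, and countably many such sets cover almost all of $\scrP$.
\end{proof}

\end{document}
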